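\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\V}{\mathbb V}
\newcommand{\C}{\mathscr C}
\newcommand{\F}{\mathscr F}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Transportation Cost Inequalities for Neutral Functional Stochastic Equations with H\"older Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a multiscale change of drift, Talagrand's quadratic transportation cost inequality is proved, for the uniform distance on the free path space over a finite time interval, for neutral functional stochastic differential equations whose bounded diffusion coefficient is only H\"older continuous of order $\alpha>\frac12$ in the past segment. The H\"older part must lie in a fixed subspace on which the noise is non-degenerate and the drift is Lipschitz up to a bounded measurable term. Otherwise the usual Lipschitz and monotonicity conditions are kept. The exponent is sharp: the inequality fails for a scalar uniformly elliptic equation with a $\frac12$-H\"older coefficient. Without non-degeneracy it can fail for every $\alpha<1$.
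\end{abstract}

\section{Introduction}

Let $(E,\rho)$ be a Polish metric space and $\mathscr P(E)$ the set of its Borel probability measures. The quadratic Wasserstein distance between $\mu,\nu\in\mathscr P(E)$ is
$$
W_{2,\rho}(\mu,\nu)=\inf\big(\E\rho(\xi,\eta)^2\big)^{1/2}\in[0,\infty],
$$
where $\xi$ has law $\mu$ and $\eta$ has law $\nu$. A measure $\mu$ satisfies the transportation cost inequality if, for some constant $c_\mu$,
\begin{equation}\label{T2}
W_{2,\rho}(f\mu,\mu)^2\le c_\mu\,\mu(f\log f),\qquad f\ge0,\ \mu(f)=1.
\end{equation}
Talagrand \cite{T} proved this for Gaussian measures. It implies dimension-free Gaussian concentration and the Poincar\'e inequality; see \cite{BGL,OV,V}.

For laws of diffusion processes, \eqref{T2} was obtained through the Girsanov theorem by Djellout, Guillin and Wu \cite{DGW}, and for the uniform distance in \cite{WZ,U,P}. Bao, Wang and Yuan \cite[Theorem 2.1]{BWY} treated neutral functional equations with random initial data. They assume a contractive neutral term, a monotone drift and a bounded Lipschitz diffusion coefficient. For equations without memory, rougher coefficients have since been reached: see \cite{BT} for pathwise methods, \cite{BMT} for measurable drifts with Sobolev diffusion coefficients, and \cite{SYZ} for Dini drifts. A general passage to the free path space is given in \cite{WaZ}; it requires the path law to be Lipschitz in the initial point. Recently Bayraktar and Lim \cite[Theorem 3.2]{BL} proved a stronger, adapted inequality for path-dependent equations with Lipschitz coefficients. In all the results on \eqref{T2} that we know, a diffusion coefficient which depends on the past is Lipschitz.

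On the other hand, Kulik and Scheutzow \cite{KS} showed that non-degenerate delay equations are weakly well posed when the diffusion coefficient is H\"older continuous of order $\alpha>\frac12$. We prove that \eqref{T2} holds in this whole range of exponents, and that it can fail at $\alpha=\frac12$. The method of \cite{BWY} is not available here. Two solutions driven by the same noise cannot be compared by Gronwall's lemma, and the path law need not be Lipschitz in the initial segment (Remark 2.1).

Our starting point is the idea, used in \cite{HMS,KS}, of stabilizing a delay equation by a strong linear feedback which is afterwards removed by the Girsanov theorem. We apply it at all scales at once, inside a single equation. The diffusion coefficient is split into pieces of size $2^{-n\alpha}$ and Lipschitz constant $2^{n(1-\alpha)}$. Roughly, damping the $n$-th stochastic integral at rate $2^n$ lowers its Lipschitz constant to $2^{-n(\alpha-1/2)}$, at the price of a drift of the same order. For $\alpha>\frac12$ both series converge. Thus a bounded change of drift turns the equation into a system with Lipschitz dependence on its data. A second argument carries the transportation cost inequality across this change of drift.

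Fix $\tau>0$ and let $\C=C([-\tau,0];\R^d)$ with the uniform norm $\|\cdot\|_\infty$. For a path $y$ write $y_t(\theta)=y(t+\theta)$, $\theta\in[-\tau,0]$. We study
\begin{equation}\label{E}
\dd\{X(t)-G(X_t)\}=\{b(X_t)+\sigma(X_t)u(X_t)\}\dd t+\sigma(X_t)\dd W(t),
\end{equation}
where $W$ is an $m$-dimensional Brownian motion, $G,b:\C\to\R^d$ are Lipschitz on bounded sets, and $\sigma:\C\to\R^d\otimes\R^m$ and $u:\C\to\R^m$ are Borel measurable. The equation of \cite{BWY} has $u=0$. Since our proof changes the drift anyway, a bounded $u$ costs nothing. Section 2 proves the inequality. Section 3 shows that neither the exponent nor the non-degeneracy condition can be dispensed with.

\section{The uniform distance}

For $T>0$ we identify the segment process $(X_t)_{t\in[0,T]}$ with the path of $X$ in $E_T:=C([-\tau,T];\R^d)$. The uniform distances on $E_T$ and $\C$ are
$$
\rho_\infty^T(y,y')=\sup_{t\in[0,T]}\|y_t-y'_t\|_\infty,\qquad \rho(\xi,\eta)=\|\xi-\eta\|_\infty .
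$$
Let $\Pi_\mu^T$ be the law on $E_T$ of the solution with initial law $\mu$, and let $\Pi_\xi^T=\Pi^T_{\delta_\xi}$. If $F$ is a probability density for $\Pi_\mu^T$, the initial law of $F\Pi_\mu^T$ is
$$
\mu_F^T(\dd\xi)=\Pi_\xi^T(F)\,\mu(\dd\xi).
$$
Put $D(\xi)=\xi(0)-G(\xi)$, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. We assume that there are constants $K\ge1$, $\kappa\in[0,1)$, $\tau_0\in(0,\tau]$, $\alpha\in(\frac12,1]$ and an orthogonal projection $P$ of $\R^d$ such that the following hold for all $\xi,\eta\in\C$.

\begin{enumerate}
\item[{\bf(H1)}] $|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_\infty+K\sup_{\theta\in[-\tau,-\tau_0]}|\xi(\theta)-\eta(\theta)|$.
\item[{\bf(H2)}] $\|\sigma(\xi)\|\le K$, $|u(\xi)|\le K$, and
\begin{gather*}
\ip{D(\xi)-D(\eta)}{b(\xi)-b(\eta)}\le K\|\xi-\eta\|_\infty^2,\\
\|(I-P)(\sigma(\xi)-\sigma(\eta))\|\le K\|\xi-\eta\|_\infty .
\end{gather*}
\item[{\bf(H3)}] $\sigma(\xi)\sigma(\xi)^*\ge K^{-2}P$, and
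$$
\|P(\sigma(\xi)-\sigma(\eta))\|\le K\|\xi-\eta\|_\infty^\alpha,\qquad |P(b(\xi)-b(\eta))|\le K\|\xi-\eta\|_\infty .
$$
\end{enumerate}

For $P=0$ condition {\bf(H3)} is empty, and {\bf(H1)}--{\bf(H2)} follow from the assumptions (A1)--(A3) of \cite[Theorem 2.1]{BWY}. For $P=I$, the conditions {\bf(H2)}--{\bf(H3)} cover every bounded, uniformly elliptic, $\alpha$-H\"older $\sigma$, with a drift that is the sum of a Lipschitz and a bounded measurable map. Intermediate projections cover kinetic equations, where the noise acts on the velocity only. Condition {\bf(H1)} allows $G(\xi)=g(\xi(-\tau))$ for any Lipschitz $g$.

\begin{thm}\label{main}
Assume {\bf(H1)}--{\bf(H3)}. For every $T>0$ and $\mu\in\mathscr P(\C)$, equation \eqref{E} has a weak solution on $[0,T]$ with initial law $\mu$, unique in law. There is a constant $C$, depending only on $K,\kappa,\tau_0,\alpha,d,m$, such that for every measurable $F\ge0$ with $\Pi_\mu^T(F)=1$,
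\begin{equation}\label{M1}
W_{2,\rho_\infty^T}(F\Pi_\mu^T,\Pi_\mu^T)\le C\e^{CT}\Big(W_{2,\rho}(\mu,\mu_F^T)+\sqrt{T\,\Pi_\mu^T(F\log F)}\Big).
\end{equation}
If in addition $\mu$ satisfies \eqref{T2}, then
\begin{equation}\label{M2}
W_{2,\rho_\infty^T}(F\Pi_\mu^T,\Pi_\mu^T)^2\le C^2\e^{2CT}\big(\sqrt{c_\mu}+\sqrt T\big)^2\,\Pi_\mu^T(F\log F).
\end{equation}
\end{thm}

\begin{proof}
We use Lemmas \ref{Lweak}--\ref{Lmetric} below. Existence and uniqueness are in Lemma \ref{Lweak}. For $\nu=F\Pi_\mu^T$ put
\begin{equation}\label{S}
S(\nu)=W_{2,\rho}(\mu,\mu_F^T)^2+T\,\Pi_\mu^T(F\log F).
\end{equation}
Fix $s<\infty$. By Lemma \ref{Lkey}, the family $\mathscr M=\{\nu\ll\Pi_\mu^T:S(\nu)\le s\}$ satisfies the hypothesis of Lemma \ref{Lmetric} with $\beta=C_T\sqrt s$, where $C_T\ge1$ has the form $C\e^{CT}$. Hence $W_{2,\rho_\infty^T}(\nu,\Pi_\mu^T)\le7C_T\sqrt{S(\nu)}$, which gives \eqref{M1}. By Jensen's inequality, the entropy of $\mu_F^T$ with respect to $\mu$ is at most $\Pi_\mu^T(F\log F)$. So \eqref{M2} follows.
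\end{proof}

In particular, $\Pi_\xi^T$ satisfies \eqref{T2} with the constant $C^2T\e^{2CT}$ for every $\xi\in\C$.

We now construct the auxiliary system. Below, $c$ denotes constants depending only on $K,\kappa,\tau_0,\alpha,d,m$. Filtrations satisfy the usual conditions. Put
$$
\V=P\R^d,\qquad a=P\sigma,\qquad \sigma_0=(I-P)\sigma,\qquad \gamma=\frac{2\alpha-1}4,\qquad p=\frac2\gamma\ge8 .
$$
The entrywise inf-convolution
$$
a^{(n)}_{ij}(\xi)=\inf_{\eta\in\C}\big\{a_{ij}(\eta)+K2^{n(1-\alpha)}\|\xi-\eta\|_\infty\big\}
$$
is $K2^{n(1-\alpha)}$-Lipschitz and differs from $a_{ij}$ by at most $K2^{-n\alpha}$. So $a_0=Pa^{(0)}$ and $a_n=P(a^{(n)}-a^{(n-1)})$, $n\ge1$, satisfy
$$
a=\sum_{n\ge0}a_n,\qquad \|a_n\|\le c2^{-n\alpha},\qquad \operatorname{Lip}(a_n)\le c2^{n(1-\alpha)}.
$$
Let $\Lambda\ge1$ be a parameter, on which the constants $c$ will not depend, and set
$$
\lambda_n=\Lambda2^n,\qquad \delta_n=2^{-n(1+\gamma)},\qquad \ell_n=2^{n(1/2-\gamma)},\qquad \varepsilon_n=\Lambda^{-1/4}2^{-n\gamma/2}.
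$$
Then
\begin{equation}\label{par}
2^{-n\alpha}=\ell_n\delta_n,\qquad \ell_n\lambda_n^{1/p-1/2}\le\varepsilon_n .
\end{equation}
For $\xi\in\C$ and $x\in\V$ define
$$
A_n(\xi,x)=\min\{1,(2-|x|/\delta_n)^+\}\,a_n(\xi),\qquad \bar A_n(\xi,x)=a_n(\xi)-A_n(\xi,x).
$$
Both maps are bounded by $c2^{-n\alpha}$ and are $c\ell_n$-Lipschitz in $(\xi,x)$. Moreover $A_n=0$ for $|x|\ge2\delta_n$, and $\bar A_n=0$ for $|x|\le\delta_n$.

Let $z=(z_n)$ be $\F_0$-measurable with $z_n\in\V$ and $|z_n|\le2\delta_n$. Let $h$ be progressive with $|h|\le1$, and write $W^h=W+\int_0^\cdot h\,\dd t$. For a continuous adapted process $Y$, define $\V$-valued processes by
\begin{equation}\label{U}
\dd U_n(t)=-\lambda_nU_n(t)\dd t+A_n(Y_t,U_n(t))\dd W^h(t),\qquad U_n(0)=z_n .
\end{equation}
Outside the ball of radius $2\delta_n$ only the inward drift acts, so $|U_n|\le2\delta_n$ at all times. Consequently
\begin{equation}\label{v}
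v:=\sum_{n\ge0}\lambda_nU_n\quad\text{satisfies}\quad |v|\le v_0:=2\Lambda\sum_{n\ge0}2^{-n\gamma}<\infty .
\end{equation}
The compensated stochastic integral is
\begin{equation}\label{J}
\begin{split}
J(t)&:=\int_0^ta(Y_s)\dd W^h(s)-\int_0^tv(s)\dd s\\
&=\sum_{n\ge0}\Big\{U_n(t)-z_n+\int_0^t\bar A_n(Y_s,U_n(s))\dd W^h(s)\Big\}.
\end{split}
\end{equation}
The next lemma says that $J$ depends on $Y$ with a small Lipschitz constant, although $a$ is only H\"older continuous. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $\|Z\|_*=\|\sup_t|Z(t)|\|_p$. The supremum runs over $[0,1]$, or over $[-\tau,1]$ for processes defined there.

\begin{lem}\label{Lcomp}
Let $(U_n),J$ be defined from $(Y,z,0)$, and $(U'_n),J'$ from $(Y',z',h)$, where $\|Y-Y'\|_*<\infty$. If $\Lambda$ is large enough, depending only on $K,\alpha,d,m$, then
$$
\|J-J'\|_*+\sum_n\|U_n-U_n'\|_*\le\frac c{\Lambda^{1/4}}\|Y-Y'\|_*+c\sum_n\|z_n-z_n'\|_p+c\Big\|\int_0^1|h|\dd t\Big\|_p .
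$$
\end{lem}

\begin{proof}
(i) For $\lambda\ge1$ and a continuous adapted matrix process $\phi$,
\begin{equation}\label{conv}
\Big\|\int_0^\cdot\e^{-\lambda(\cdot-s)}\phi(s)\dd W(s)\Big\|_*\le c\lambda^{1/p-1/2}\|\phi\|_* .
\end{equation}
Indeed, divide $[0,1]$ into $\lceil\lambda\rceil$ equal intervals $[t_j,t_{j+1}]$. On the $j$-th one, the convolution is bounded by $\e^{-\lambda t_j}|\int_0^t\e^{\lambda s}\phi\,\dd W|$. By the Burkholder--Davis--Gundy (BDG) inequality, the supremum of this quantity over that interval has $L^p$-norm at most $c\lambda^{-1/2}\|\phi\|_*$. Summing $p$-th powers gives \eqref{conv}.

Write \eqref{U} in mild form and use \eqref{conv} and \eqref{par}. We get
$$
\|U_n-U_n'\|_*\le\|z_n-z_n'\|_p+c\varepsilon_n\big(\|Y-Y'\|_*+\|U_n-U_n'\|_*\big)+c2^{-n\alpha}\Big\|\int_0^1|h|\dd t\Big\|_p .
$$
For large $\Lambda$ we have $c\varepsilon_n\le\frac12$ for all $n$. Since $U_n,U_n'$ are bounded,
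\begin{equation}\label{dU}
\|U_n-U_n'\|_*\le2\|z_n-z_n'\|_p+c\varepsilon_n\|Y-Y'\|_*+c2^{-n\alpha}\Big\|\int_0^1|h|\dd t\Big\|_p .
\end{equation}

(ii) Let $O_n(t)=\int_0^t1_{\{|U_n(s)|\vee|U_n'(s)|>\delta_n\}}\dd s$. We claim that
\begin{equation}\label{occ}
\E\big(O_n(1)-O_n(s)\,\big|\,\F_s\big)\le c/\lambda_n,\qquad s\in[0,1].
\end{equation}
Since $\|A_n\|\le c\ell_n\delta_n$, for $t\ge s+2/\lambda_n$ we have
$$
\frac{|U_n'(t)|}{\delta_n}\le2\e^{-2}+\frac{c\ell_n}{\lambda_n}+\frac1{\delta_n}\Big|\int_s^t\e^{-\lambda_n(t-s')}A_n(Y'_{s'},U'_n(s'))\dd W(s')\Big| .
$$
For large $\Lambda$ the first two terms add up to at most $\frac12$. The BDG and Markov inequalities and \eqref{par} then give
$$
\PP\big(|U_n'(t)|>\delta_n\,\big|\,\F_s\big)\le c(\ell_n\lambda_n^{-1/2})^p\le c/\lambda_n .
$$
The same holds for $U_n$. Integration in $t$ proves \eqref{occ}. By right continuity, \eqref{occ} holds almost surely for all $s$ at once.

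(iii) Put
$$
\Delta(t)=\sup_{[-\tau,t]}|Y-Y'|+\sup_{[0,t]}|U_n-U_n'|,\qquad \mathcal K(t)=\int_0^t\Delta^2\dd O_n .
$$
The process $\Delta$ is continuous, adapted and increasing, and
$$
\mathcal K(1)-\mathcal K(s)=\Delta(s)^2\big(O_n(1)-O_n(s)\big)+\int_s^1\big(O_n(1)-O_n(t)\big)\dd(\Delta^2)(t).
$$
Optional projection and \eqref{occ} yield
$$
\E\big(\mathcal K(1)-\mathcal K(s)\,\big|\,\F_s\big)\le c\lambda_n^{-1}\E\big(\Delta(1)^2\,\big|\,\F_s\big).
$$
We now use the Garsia--Neveu argument \cite[Chapter VI]{DM}. For $q=p/2$ we have $\mathcal K(1)^q=q\int_0^1(\mathcal K(1)-\mathcal K(s))\dd(\mathcal K^{q-1})(s)$. Hence
$$
\E\mathcal K(1)^q\le c\lambda_n^{-1}\E\big[\Delta(1)^2\mathcal K(1)^{q-1}\big].
$$
As $\mathcal K(1)\le\Delta(1)^2\in L^q$, H\"older's inequality gives $\|\mathcal K(1)\|_q\le c\lambda_n^{-1}\|\Delta(1)\|_p^2$.

The difference $\bar A_n(Y_s,U_n)-\bar A_n(Y_s',U_n')$ is bounded by $c\ell_n\Delta(s)$, and it vanishes when $|U_n|\vee|U_n'|\le\delta_n$. By the BDG inequality,
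$$
\Big\|\int_0^\cdot\{\bar A_n(Y_s,U_n)-\bar A_n(Y_s',U_n')\}\dd W\Big\|_*\le c\ell_n\lambda_n^{-1/2}\|\Delta(1)\|_p\le c\varepsilon_n\|\Delta(1)\|_p .
$$
Insert this bound, \eqref{dU} and $|\bar A_nh|\le c2^{-n\alpha}|h|$ into the series \eqref{J}. Since $\sum_n\varepsilon_n=c\Lambda^{-1/4}$, the lemma follows.
\end{proof}

The auxiliary system consists of \eqref{U}, \eqref{v} and
\begin{equation}\label{Y}
\dd D(Y_t)=\{b(Y_t)-v(t)\}\dd t+\sigma(Y_t)\dd W^h(t),\qquad Y_0=\xi,
\end{equation}
where $\xi$ is an $\F_0$-measurable element of $\C$.

\begin{lem}\label{Lsys}
One can fix $\Lambda$, depending only on $K,\kappa,\tau_0,\alpha,d,m$, so that the auxiliary system has a pathwise unique solution on $[0,T]$ for all $T,\xi,z,h$. Let $Y^{\xi,h}$ denote its first component when $z=0$. Then
\begin{equation}\label{stab}
\big\|\rho_\infty^T(Y^{\xi,0},Y^{\xi',h})\big\|_p\le c\,\e^{cT}\Big(\big\|\rho(\xi,\xi')\big\|_p+\Big\|\int_0^T|h|\dd t\Big\|_p\Big).
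\end{equation}
\end{lem}

\begin{proof}
We first work on $[0,1]$; shorter intervals are treated in the same way.

(i) Let $\xi\in\C$ and let $\omega$ be continuous with $\omega(0)=D(\xi)$. By {\bf(H1)} and the contraction principle on successive intervals of length $\tau_0$, there is a unique path $y$ with $y_0=\xi$ and $D(y_t)=\omega(t)$. It depends on $\omega$ in a non-anticipative way. For two such paths, $\Delta(t)=\sup_{[-\tau,t]}|y-y'|$ satisfies
$$
(1-\kappa)\Delta(t)\le\rho(\xi,\xi')+\sup_{[0,t]}|\omega-\omega'|+K\Delta\big((t-\tau_0)^+\big).
$$
Iterating, we obtain
\begin{equation}\label{inv}
\sup_{[-\tau,t]}|y-y'|\le c\Big(\rho(\xi,\xi')+\sup_{[0,t]}|\omega-\omega'|\Big),\qquad t\le1 .
\end{equation}

(ii) Let $\mathscr S$ be the Banach space of continuous adapted $\V$-valued processes $J$ with $J(0)=0$ and $\|J\|_*<\infty$. For $J\in\mathscr S$ consider
\begin{equation}\label{base}
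D(Y_t)=D(\xi)+\int_0^tb(Y_s)\dd s+\int_0^t\sigma_0(Y_s)\dd W^h(s)+J(t),\qquad Y_0=\xi .
\end{equation}
By (i), this is a non-neutral equation for the unknown $D(Y_t)-J(t)$, with adapted, locally Lipschitz coefficients. So it has a unique maximal solution.

Let $Y,Y'$ correspond to $(\xi,J,0)$ and $(\xi',J',h)$. Put
\begin{gather*}
M(t)=D(Y_t)-D(Y_t')-J(t)+J'(t),\qquad M^*(t)=\sup_{[0,t]}|M|,\\
\zeta=\rho(\xi,\xi')+\sup_{[0,1]}|J-J'|+\int_0^1|h|\dd t .
\end{gather*}
Then $|M(0)|\le c\zeta$, and $\|Y_t-Y_t'\|_\infty\le c(M^*(t)+\zeta)$ by \eqref{inv}. Since $J-J'$ takes values in $\V$, {\bf(H2)} and {\bf(H3)} give
$$
\ip{M(t)}{b(Y_t)-b(Y_t')}\le K\|Y_t-Y_t'\|_\infty^2+K|J(t)-J'(t)|\,\|Y_t-Y_t'\|_\infty .
$$
Apply It\^o's formula to $|M|^2$, and bound the term containing $h$ by $\frac12M^*(t)^2+c\zeta^2$. This gives
$$
M^*(t)^2\le c\zeta^2+c\int_0^tM^*(s)^2\dd s+c\sup_{t'\le t}\Big|\int_0^{t'}\ip{M}{\{\sigma_0(Y_s)-\sigma_0(Y_s')\}\dd W}\Big| .
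$$
After localization, the BDG inequality yields
$$
\E M^*(t)^p\le c\,\E\zeta^p+c\int_0^t\E M^*(s)^p\dd s .
$$
By Gronwall's lemma and \eqref{inv},
\begin{equation}\label{dY}
\|Y-Y'\|_*\le c\Big(\|\rho(\xi,\xi')\|_p+\|J-J'\|_*+\Big\|\int_0^1|h|\dd t\Big\|_p\Big).
\end{equation}
The same computation with the zero path in place of $Y'$ excludes explosion. Here one restricts to the events $\{\|\xi\|_\infty\le k\}$, uses the boundedness of $\sigma_0$, and adds $1+|b(0)|$ to $\zeta$.

(iii) Let $h=0$. Given $J\in\mathscr S$, solve \eqref{base}, then \eqref{U}, and define a new process by \eqref{J}. It lies in $\mathscr S$ because $a$ and $v$ are bounded. The fixed points of this map correspond exactly to the solutions of the auxiliary system. By Lemma \ref{Lcomp} and \eqref{dY}, the map has Lipschitz constant at most $c\Lambda^{-1/4}$. Fix $\Lambda$ so that this is at most $\frac12$. Existence and uniqueness follow for $h=0$. They follow for general $h$ because $W^h$ is a Brownian motion under an equivalent measure.

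For two solutions, with data $(\xi,z,0)$ and $(\xi',z',h)$, the same two estimates give
$$
\|Y-Y'\|_*+\sum_n\|U_n-U_n'\|_*\le c\Big(\|\rho(\xi,\xi')\|_p+\sum_n\|z_n-z_n'\|_p+\Big\|\int_0^1|h|\dd t\Big\|_p\Big).
$$
Since $|U_n(k)|\le2\delta_n$, the construction and this bound can be repeated on each interval $[k,k+1]$. This proves the lemma.
\end{proof}

From now on $\Lambda$ is fixed, and $C_T\ge1$ denotes constants of the form $c\,\e^{cT}$. Take $z=0$ and $h=0$. The solution is a limit of successive approximations, so it is adapted to the filtration generated by $\xi$ and $W$. For the same reason, the conditional law of $(Y,(U_n),W)$ given $\xi$ is that of the solution with this deterministic initial value, on any stochastic basis.

Let $\sigma^+$ be the Moore--Penrose inverse of $\sigma$, which is Borel measurable. For $x\in\V$ and $e\in\R^d$, {\bf(H3)} gives $|\ip xe|\le K|x||\sigma^*e|$. Hence $\sigma\sigma^+x=x$ and $|\sigma^+x|\le K|x|$. Define
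\begin{equation}\label{Q}
\begin{gathered}
w(t)=u(Y_t)+\sigma^+(Y_t)v(t),\qquad B(t)=W(t)-\int_0^tw\,\dd s,\\
R(t)=\exp\Big[\int_0^t\ip w{\dd W}-\frac12\int_0^t|w|^2\dd s\Big],\qquad \dd\Q=R(T)\dd\PP .
\end{gathered}
\end{equation}
By \eqref{v}, $|w|\le c$. Thus $B$ is a Brownian motion under $\Q$, and $\Q=\PP$ on $\F_0$.

\begin{lem}\label{Lweak}
Let $\xi$ have law $\mu$. Under $\Q$, the pair $(Y,B)$ is a weak solution of \eqref{E}. Every weak solution on $[0,T]$ with initial law $\mu$ has the same law $\Pi_\mu^T$, and $\Pi_\mu^T=\int\Pi_\xi^T\mu(\dd\xi)$.
\end{lem}

\begin{proof}
The first assertion follows by substituting $\dd W=\dd B+w\,\dd t$ in \eqref{Y}.

Conversely, let $(X,B)$ be a weak solution under a measure $\Q'$. For a progressive $\V$-valued process $v$ with $|v|\le v_0$, put $w=u(X_t)+\sigma^+(X_t)v$ and solve
$$
\dd U_n=-\lambda_nU_n\dd t+A_n(X_t,U_n)(\dd B+w\,\dd t),\qquad U_n(0)=0 .
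$$
Set $\Gamma v=\sum_n\lambda_nU_n$. As in \eqref{v}, $|\Gamma v|\le v_0$. For two inputs $v,v'$, It\^o's formula gives
\begin{align*}
\frac{\dd}{\dd t}\E_{\Q'}|U_n-U_n'|^2\le{}&(-2\lambda_n+c\ell_n^2+c\ell_n)\E_{\Q'}|U_n-U_n'|^2\\
&+c2^{-n\alpha}\E_{\Q'}\big[|U_n-U_n'|\,|v-v'|\big].
\end{align*}
Since $\ell_n^2=o(2^n)$, the first coefficient is at most $c_0-\lambda_n$ for a constant $c_0$. For $\theta>0$ use the norm $[v]_\theta^2=\int_0^T\e^{-(c_0+\theta)t}\E_{\Q'}|v(t)|^2\dd t$. Integration gives
$$
(\lambda_n+\theta)[U_n-U_n']_\theta\le c2^{-n\alpha}[v-v']_\theta ,
$$
and therefore
$$
[\Gamma v-\Gamma v']_\theta\le c\sum_n\frac{2^{-n\alpha}\lambda_n}{\lambda_n+\theta}\,[v-v']_\theta .
$$
For large $\theta$ the map $\Gamma$ is a contraction. Let $v$ be its fixed point.

The process $W=B+\int_0^\cdot w\,\dd t$ is a Brownian motion under a measure $\PP'$ with $\dd\Q'=R(T)\dd\PP'$, where $R$ is given by \eqref{Q} with $X$ in place of $Y$. Under $\PP'$, the processes $X$ and $U_n$ solve the auxiliary system with $z=0$, $h=0$ and initial law $\mu$. So the law of $(X,R(T))$ under $\PP'$ is determined by $\mu$, and hence so is the law of $X$ under $\Q'$. Conditioning on $\xi$ gives the last formula.
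\end{proof}

On a metric space $(E,\rho)$, call $(g,r)$ a \emph{test pair} if $g$ and $r\ge0$ are bounded continuous functions such that
\begin{equation}\label{test}
g(y')-g(y)\le2\rho(y,y')^2+4r(y)\rho(y,y'),\qquad y,y'\in E .
\end{equation}

\begin{lem}\label{Lkey}
Let $\nu=F\Pi_\mu^T$ be a probability measure with $S(\nu)<\infty$, where $S$ is defined by \eqref{S}. There is a probability measure $\hat\nu\ll\Pi_\mu^T$ with $S(\hat\nu)\le S(\nu)$ such that every test pair on $(E_T,\rho_\infty^T)$ satisfies
$$
\nu(g)-\Pi_\mu^T(g)\le C_T\Big(S(\nu)+\sqrt{S(\nu)\,\hat\nu(r^2)}\Big).
$$
\end{lem}

\begin{proof}
Let $\xi$ have law $\mu$, let $(\F_t)$ be the augmented filtration of $\xi$ and $W$, and let $Y=Y^{\xi,0}$. Put
$$
H=\Pi_\mu^T(F\log F),\qquad f(t)=\E_\Q(F(Y)\,|\,\F_t).
$$
Define $\hat\nu$ as the law of $Y$ under the probability measure
$$
\Big(\frac1{2T}\int_0^T(1+f(t))\dd t\Big)\Q .
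$$
By Jensen's inequality its entropy with respect to $\Pi_\mu^T$ is at most $H/2$. Its initial law is $(\mu+\mu_F^T)/2$. Since $W_{2,\rho}^2$ is convex, $S(\hat\nu)\le S(\nu)$. Note also that $\Pi_\mu^T\le2\hat\nu$.

Let $\varphi(\eta)=\E g(Y^{\eta,0})$ for $\eta\in\C$. Martingale representation under $\PP$ gives
\begin{equation}\label{rep}
g(Y)=\varphi(\xi)+\int_0^T\ip Z{\dd W}
\end{equation}
with $Z$ predictable.

(i) We first show that, almost everywhere,
\begin{equation}\label{Z}
|Z(t)|^2\le C_T\,\E_\Q\big(r(Y)^2\,\big|\,\F_t\big).
\end{equation}
We use Bismut's perturbation argument \cite{B}. Let $0\le s<t\le T$, $\mathcal A\in\F_s$, $|e|=1$, and $h=e1_{\mathcal A}1_{(s,t]}$. For $\epsilon\in(0,1)$ put
$$
Y^\epsilon=Y^{\xi,\epsilon h},\qquad R_\epsilon=\exp\Big[-\epsilon\int_0^T\ip h{\dd W}-\frac{\epsilon^2}2\int_0^T|h|^2\dd t'\Big].
$$
By the Girsanov theorem and uniqueness in law, $\E[R_\epsilon g(Y^\epsilon)]=\E g(Y)$. Also $Y^\epsilon\to Y$ by \eqref{stab}, and $(1-R_\epsilon)/\epsilon\to\int_0^T\ip h{\dd W}$ in $L^2$. Therefore
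$$
\lim_{\epsilon\downarrow0}\frac{\E[g(Y^\epsilon)-g(Y)]}\epsilon=\E\Big[g(Y)\int_0^T\ip h{\dd W}\Big]=\E\Big[1_{\mathcal A}\int_s^t\ip Ze\dd t'\Big].
$$
The two solutions coincide up to time $s$. By uniqueness from time $s$ on, they coincide entirely on $\mathcal A^c$. So \eqref{stab} and H\"older's inequality give
$$
\|\rho_\infty^T(Y^\epsilon,Y)\|_4\le C_T\,\epsilon\,(t-s)\,\PP(\mathcal A)^{1/4}.
$$
Let $\Xi(t)=\E(r(Y)^{4/3}|\F_t)$. By \eqref{test} and the inequalities of H\"older and Young, for every $\lambda>0$,
\begin{align*}
\E\Big[1_{\mathcal A}\int_s^t\ip Ze\dd t'\Big]&\le C_T(t-s)\big(\E[1_{\mathcal A}r(Y)^{4/3}]\big)^{3/4}\PP(\mathcal A)^{1/4}\\
&\le C_T\,\E\Big[1_{\mathcal A}\int_s^t\big(\lambda^{-1}\Xi(t')+\lambda^3\big)\dd t'\Big].
\end{align*}
The sets $(s,t]\times\mathcal A$ form a semiring generating the predictable $\sigma$-field. Hence $\ip Ze\le C_T(\lambda^{-1}\Xi+\lambda^3)$ almost everywhere. Optimizing over a countable dense set of $(e,\lambda)$ gives $|Z|\le2C_T\Xi^{3/4}$.

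Finally, put $\varrho=R(T)/R(t)$. Since $|w|\le c$, we have $\E(\varrho^{-2}|\F_t)\le\e^{cT}$, and so
\begin{equation}\label{Hol}
\Xi(t)\le\E\big(r(Y)^2\varrho\,\big|\,\F_t\big)^{2/3}\,\E\big(\varrho^{-2}\,\big|\,\F_t\big)^{1/3}\le C_T\,\E_\Q\big(r(Y)^2\,\big|\,\F_t\big)^{2/3}.
\end{equation}
This proves \eqref{Z}. In particular $Z$ is bounded.

(ii) Next we show that
\begin{equation}\label{noise}
\E_\Q\big[(F(Y)-1)(g(Y)-\varphi(\xi))\big]\le C_T\sqrt{TH\,\hat\nu(r^2)} .
\end{equation}
Both sides converge when $F$ is replaced by the normalization of $(F\wedge j)\vee j^{-1}$ and $j\to\infty$. So we may assume that $F$ and $1/F$ are bounded. The predictable representation property is preserved by the Girsanov transformation, so $\dd f=\ip k{\dd B}$ for some predictable $k$. It\^o's formula for $f\log f$ gives
$$
\E_\Q\int_0^T\frac{|k|^2}f\dd t\le2H .
$$
Moreover $(x-1)^2/(x+1)\le2(\sqrt x-1)^2\le2(x\log x-x+1)$ for $x>0$. With Jensen's inequality, this gives
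$$
\E_\Q\frac{(f(t)-1)^2}{f(t)+1}\le2H,\qquad t\in[0,T].
$$
Substitute $\dd W=\dd B+w\,\dd t$ in \eqref{rep}. The left side of \eqref{noise} becomes
$$
\E_\Q\int_0^T\ip Z{k+(f-1)w}\dd t .
$$
By the Cauchy--Schwarz inequality this is at most
$$
c\Big(\E_\Q\int_0^T\frac{|k|^2+(f-1)^2}{1+f}\dd t\Big)^{1/2}\Big(\E_\Q\int_0^T(1+f)|Z|^2\dd t\Big)^{1/2}.
$$
The first expectation is at most $2(1+T)H$. By \eqref{Z} and the definition of $\hat\nu$, the second is at most $2TC_T\hat\nu(r^2)$. This proves \eqref{noise}.

(iii) It remains to bound $\E_\Q[(F(Y)-1)\varphi(\xi)]=\mu_F^T(\varphi)-\mu(\varphi)$. For $\eta,\eta'\in\C$, use \eqref{test}, \eqref{stab}, and \eqref{Hol} at $t=0$ for the solution started at $\eta$. We obtain
$$
\varphi(\eta')-\varphi(\eta)\le C_T\Big(\rho(\eta,\eta')^2+\rho(\eta,\eta')\sqrt{\Pi_\eta^T(r^2)}\Big).
$$
Integrate this against an optimal coupling in which $\eta$ has law $\mu$ and $\eta'$ has law $\mu_F^T$. Since $\Pi_\mu^T\le2\hat\nu$,
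$$
\mu_F^T(\varphi)-\mu(\varphi)\le C_T\Big(W_{2,\rho}(\mu,\mu_F^T)^2+W_{2,\rho}(\mu,\mu_F^T)\sqrt{2\hat\nu(r^2)}\Big).
$$
Adding \eqref{noise} finishes the proof.
\end{proof}

The last lemma converts this estimate into a bound on the Wasserstein distance. It is in the spirit of the comparisons between $W_2$ and weighted negative Sobolev norms in \cite{Pe,L}, and it uses inf-convolutions as in \cite{BGL}. The point is that the weight $\hat\nu$ only has to belong to the same family as $\nu$.

\begin{lem}\label{Lmetric}
Let $(E,\rho)$ be a Polish metric space, $\Pi\in\mathscr P(E)$, $\mathscr M\subset\mathscr P(E)$ and $\beta\ge0$. Suppose that for each $\nu\in\mathscr M$ there is $\hat\nu\in\mathscr M$ such that
$$
\nu(g)-\Pi(g)\le\beta^2+\beta\sqrt{\hat\nu(r^2)}
$$
for all test pairs. Then $W_{2,\rho}(\nu,\Pi)\le7\beta$ for all $\nu\in\mathscr M$.
\end{lem}

\begin{proof}
A test pair for $\rho\wedge L$ is a test pair for $\rho$, and $W_{2,\rho\wedge L}\uparrow W_{2,\rho}$ as $L\to\infty$. So we may assume that $\rho$ is bounded. Then $\Psi:=\sup_{\nu\in\mathscr M}W_{2,\rho}(\nu,\Pi)$ is finite.

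For $\phi\in C_b(E)$ put
$$
\phi_j(y)=\inf_{x\in E}\{\phi(x)+j\rho(x,y)^2\}\quad(j=1,2),\qquad g=\phi_2,\qquad r=\sqrt{\phi-\phi_1}.
$$
These functions are bounded and continuous, and $\phi_1\le g\le\phi$. Fix $y$ and $\epsilon>0$, and choose $x$ with $\phi(x)+2\rho(x,y)^2\le g(y)+\epsilon$. Then $\phi_1(y)\le g(y)+\epsilon-\rho(x,y)^2$, so $\rho(x,y)^2\le r(y)^2+\epsilon$. For every $y'$,
$$
g(y')-g(y)\le2\rho(x,y')^2-2\rho(x,y)^2+\epsilon\le2\rho(y,y')^2+4\rho(x,y)\rho(y,y')+\epsilon .
$$
Letting $\epsilon\to0$, we see that $(g,r)$ is a test pair.

Now let $\nu\in\mathscr M$ and $\theta=\frac1{36}$, and set
$$
\nu'=(1-\theta)\nu+\theta\hat\nu,\qquad \Pi'=(1-\theta)\Pi+\theta\hat\nu .
$$
Then
\begin{align*}
\nu'(\phi_1)-\Pi'(\phi)&\le(1-\theta)\{\nu(g)-\Pi(g)\}-\theta\hat\nu(r^2)\\
&\le\beta^2+\beta\sqrt{\hat\nu(r^2)}-\theta\hat\nu(r^2)\le10\beta^2 .
\end{align*}
By Kantorovich duality \cite[Theorem 5.10]{V}, the supremum of the left side over $\phi$ is $W_{2,\rho}(\nu',\Pi')^2$. By convexity of $W_{2,\rho}^2$,
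$$
W_{2,\rho}(\nu,\nu')\le\sqrt\theta\,W_{2,\rho}(\nu,\hat\nu)\le\frac\Psi3,\qquad
W_{2,\rho}(\Pi',\Pi)\le\sqrt\theta\,W_{2,\rho}(\hat\nu,\Pi)\le\frac\Psi6 .
$$
The triangle inequality gives $\Psi\le\Psi/2+\sqrt{10}\,\beta$. Hence $\Psi\le7\beta$.
\end{proof}

\paragraph{Remark 2.1.}
(a) The proof in \cite{BWY} rests on the bound $W_{2,\rho_\infty^T}(\Pi_\mu^T,\Pi_\nu^T)\le C\,W_{2,\rho}(\mu,\nu)$, which is false under our assumptions. Take $d=m=1$, $G=b=u=0$, $\alpha<1$ and $\sigma(\xi)=1+(|\xi(-\tau)|^\alpha\wedge1)$. For $T\le\tau$, the constant initial segments $0$ and $\epsilon\in(0,1)$ lead to Gaussian variables $X(T)$ with standard deviations $\sqrt T$ and $(1+\epsilon^\alpha)\sqrt T$. So the path laws are at distance at least $\epsilon^\alpha\sqrt T$.

(b) The constants in \eqref{M1} grow at most exponentially in $T$, as do those of \cite{BWY}. Unlike theirs, they are not explicit and may depend on the dimension. We make no claim for $T=\infty$. The time-uniform bound in \cite[Remark 2.1]{BWY} uses a monotonicity condition with right side $-\lambda_1\|\xi-\eta\|_\infty^2$, $\lambda_1>0$, and this cannot hold for a contractive $G$. Indeed, take $\zeta\in\C\setminus\{0\}$ with $\zeta(0)=0$, and solve $x=G(\eta+\zeta+x)-G(\eta)$ in $\R^d$. Then $\xi=\eta+\zeta+x$ differs from $\eta$, while $D(\xi)=D(\eta)$.

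\section{The critical H\"older exponent}

The examples in this section have no neutral term, no drift and a deterministic initial segment. Only the dependence of $\sigma$ on the past is responsible for the failure of the inequality.

\begin{thm}\label{sharp}
Let $G=b=u=0$ and $X_0=0$. In each of the following two cases there is a coefficient $\sigma$ for which \eqref{E} has a pathwise unique strong solution on $[0,\tau]$, and for which $\Pi_0^T$ does not satisfy \eqref{T2} on $(E_T,\rho_\infty^T)$ for any $T\in(0,\tau]$ and any constant.
\begin{enumerate}
\item[$(1)$] $d=m=1$, $1\le\sigma\le2$, and $\sigma$ is H\"older continuous of order $\frac12$.
\item[$(2)$] $d=2$, $m=1$, $\sigma=(1,\sigma_2)^*$ with $2\le\sigma_2\le4$, and $\sigma_2$ is H\"older continuous of a prescribed order $\alpha\in[\frac12,1)$.
\end{enumerate}
\end{thm}

A bounded H\"older function is H\"older of every smaller order. So (1) shows that Theorem \ref{main} is false for every $\alpha\le\frac12$. In (2), with $\alpha>\frac12$ and $P$ the projection on the second coordinate, all of {\bf(H1)}--{\bf(H3)} hold except $\sigma\sigma^*\ge K^{-2}P$.

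To define the examples, let $\alpha=\frac12$ in case (1). In both cases put $N_k=4^{k^2}$ and
$$
\phi(x)=3+\sum_{i\ge1}N_i^{-\alpha}\cos(N_ix),\qquad \phi_k(x)=3+\sum_{i=1}^kN_i^{-\alpha}\cos(N_ix).
$$
Then $2\le\phi\le4$. Since $\sum_iN_i^{-\alpha}\min\{2,N_i|x|\}\le C|x|^\alpha$, the function $\phi$ is $\alpha$-H\"older. Let $y^1$ denote the first coordinate of a path $y$. We take
$$
\sigma(\xi)=\sqrt{\phi(\max\xi^1)}\ \ \text{in case (1)},\qquad \sigma_2(\xi)=\phi(\max\xi^1)\ \ \text{in case (2)}.
$$
For $t\le\tau$, the maximum of the segment $X^1_t$ is $M(t):=\max_{[0,t]}X^1$. Put $\overline W(t)=\max_{[0,t]}W$.

In case (2) the solution is $X^1=W$, $X^2=\int_0^\cdot\phi(\overline W)\dd W$. In case (1) the equation is Bachelier's equation $\dd X=\sqrt{\phi(M)}\,\dd W$. By \cite[Theorem 3.1 and Proposition 2.2]{CEO} it has a pathwise unique strong solution, given by
$$
M=\psi(\overline W),\qquad X=\psi(\overline W)-\psi'(\overline W)(\overline W-W),
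$$
where $\psi$ is the inverse of $x\mapsto\int_0^x\phi(s)^{-1/2}\dd s$. Thus, in both cases, $M(t)$ has a density and $X^1(t)<M(t)$ almost surely, for each $t\in(0,\tau]$.

For a function $g$ on $E_T$ put
$$
L_\epsilon g(y)=\sup_{0<\rho_\infty^T(y,y')<\epsilon}\frac{|g(y')-g(y)|}{\rho_\infty^T(y,y')},\qquad |\nabla g|=\lim_{\epsilon\downarrow0}L_\epsilon g .
$$

\begin{proof}[Proof of Theorem \ref{sharp}]
Suppose that $\Pi_0^T$ satisfies \eqref{T2} with a constant $C$. Apply Lemma \ref{LP} below to $\arctan g_n$, where $g_n$ is given by Lemma \ref{Lcorr}. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
$$
\Var\big(\arctan M(t_0)\big)\le C\,\PP\Big(\max_{[t_0,T]}X^1\ge M(t_0)\Big),\qquad 0<t_0<T .
$$
As $t_0\uparrow T$, the right side tends to $0$ because $X^1(T)<M(T)$ almost surely. The left side tends to $\Var(\arctan M(T))>0$. This is a contradiction.
\end{proof}

The first lemma is the usual linearization of \eqref{T2}; see \cite{OV}.

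\begin{lem}\label{LP}
Let $\Pi\in\mathscr P(E_T)$ satisfy \eqref{T2} with constant $C$. If $g$ is bounded and continuous and $L_1g\in L^2(\Pi)$, then $\Var_\Pi(g)\le C\,\Pi(|\nabla g|^2)$.
\end{lem}

\begin{proof}
For small $t>0$ let $\nu_t=(1+t(g-\Pi(g)))\Pi$. Its entropy is at most $t^2\Var_\Pi(g)$. Hence $W_t:=W_{2,\rho_\infty^T}(\nu_t,\Pi)$ satisfies $W_t^2\le Ct^2\Var_\Pi(g)$. Take an optimal coupling and distinguish whether the distance is smaller than $\epsilon$ or not. This gives
$$
t\Var_\Pi(g)=\nu_t(g)-\Pi(g)\le W_t\|L_\epsilon g\|_{L^2(\Pi)}+2\|g\|_\infty\epsilon^{-2}W_t^2 .
$$
Divide by $t$, and let $t\to0$ and then $\epsilon\to0$.
\end{proof}

The second lemma builds correctors, as in the theory of homogenization. After the maximum has been reached, the fluctuations of the path reveal $\phi(M)$. We use this information to cancel the slope of $M$ while hardly changing its value.

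\begin{lem}\label{Lcorr}
Let $0<t_0<T\le\tau$ and $\epsilon>0$. There are continuous functions $g_n$ on $E_T$ such that $L_1g_n\in L^2(\Pi_0^T)$, $g_n(X)\to M(t_0)$ in $L^2$, and
$$
\limsup_{n\to\infty}\E|\nabla g_n|(X)^2\le\PP\Big(\max_{[t_0,T]}X^1\ge M(t_0)\Big)+\epsilon .
$$
\end{lem}

\begin{proof}
(i) Let $I=[t_0,T]$, $\delta=T-t_0$ and $x(y)=\max_{[0,t_0]}y^1$. Write $\Delta y^i=y^i(T)-y^i(t_0)$. For an integer $j\ge1$ define the Lipschitz cut-off function
$$
\chi(y)=\min\big\{1,\ j(x(y)-\max_Iy^1)^+,\ (j|\Delta y^1|-1)^+\big\}.
$$
In case (1) omit the last entry. By dominated convergence we may fix $j$ so that
$$
\E(1-\chi(X))^2\le\PP\Big(\max_IX^1\ge M(t_0)\Big)+\epsilon .
$$
Let $\Omega_0=\{X\in\operatorname{supp}\chi\}$. On $\Omega_0$ we have $M(t)=M(t_0)=x(X)$ for all $t\in I$, so $\sigma(X_t)$ is constant on $I$.

(ii) We define estimators $q_k$ of $\phi(x)$. In case (1), put
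\begin{gather*}
e_i(t)=\sqrt{2/\delta}\,\sin\frac{i\pi(t-t_0)}\delta,\qquad l_i(y)=-\int_Ie_i'(t)y(t)\dd t,\\
q_k(y)=\frac1{N_k}\sum_{N_k<i\le2N_k}l_i(y)^2 .
\end{gather*}
The variables $\zeta_i=\int_Ie_i\,\dd W$ are independent standard Gaussians, independent of $M(t_0)$. On $\Omega_0$ we have $l_i(X)=\sqrt{\phi(M(t_0))}\,\zeta_i$. The blocks $(N_k,2N_k]$ are disjoint. Hence the variables
$$
S_k=N_k^{-1/2}\sum_{N_k<i\le2N_k}(\zeta_i^2-1)
$$
are independent, centered, of variance $2$, and independent of $M(t_0)$.

In case (2), put $S_k=0$ and
$$
q_k(y)=\frac{\Delta y^2\,\Delta y^1}{\max\{|\Delta y^1|^2,(2j)^{-2}\}} .
$$
Near $\operatorname{supp}\chi$ this equals $\Delta y^2/\Delta y^1$. So on $\Omega_0$ we have $q_k(X)=\phi(M(t_0))$, and the derivative of $q_k$ at $X$ has norm at most $10j$.

In both cases, writing $x=M(t_0)$, we have on $\Omega_0$
\begin{equation}\label{est}
\begin{split}
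N_k^\alpha\{q_k(X)-\phi_k(x)\}&=\phi(x)S_k+o(1),\\
-N_k^{\alpha-1}\phi_k'(x)&=\sin(N_kx)+o(1).
\end{split}
\end{equation}
The errors are bounded by $\sum_{i>k}(N_k/N_i)^\alpha$ and $\sum_{i<k}(N_i/N_k)^{1-\alpha}$, so they tend to $0$ uniformly as $k\to\infty$.

(iii) For $x\in\R$ and $y\in E_T$ define
$$
\Theta_n(x,y)=\frac2n\sum_{k=1}^nN_k^{\alpha-1}\sin(N_kx)\{q_k(y)-\phi_k(x)\}.
$$
Let $\|\nabla_y\Theta_n\|$ be the norm of the derivative in $y$, as a functional on $E_T$. We claim that, evaluated at $(M(t_0),X)$,
\begin{equation}\label{claim}
\Theta_n\to0,\qquad \partial_x\Theta_n\to1,\qquad \|\nabla_y\Theta_n\|\to0\qquad\text{in }L^2(\Omega_0,\PP).
\end{equation}
The first limit follows from \eqref{est} and $\sum_kN_k^{-1}<\infty$. For the second, \eqref{est} gives
$$
\partial_x\Theta_n=1-\frac1n\sum_{k=1}^n\cos(2N_kx)+\frac{2\phi(x)}n\sum_{k=1}^n\cos(N_kx)S_k+o(1).
$$
The average of the cosines is periodic, bounded by $1$, and tends to $0$ in $L^2([0,2\pi])$. Since $M(t_0)$ has a density, it tends to $0$ in $L^2(\PP)$ as well. The term containing the $S_k$ has second moment at most $128/n$, by independence.

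In case (2) the third limit follows from $\|\nabla_y\Theta_n\|\le20jn^{-1}\sum_kN_k^{\alpha-1}$. In case (1), $\nabla_y\Theta_n$ is integration over $I$ against the function
$$
-\frac4n\sum_{k=1}^nN_k^{-3/2}\sin(N_kx)\sum_{N_k<i\le2N_k}l_i(y)\,e_i' .
$$
The functions $e_i'$ are orthogonal in $L^2(I)$, with norms $i\pi/\delta$. Bounding the $L^1(I)$-norm by $\sqrt\delta$ times the $L^2(I)$-norm, we get
$$
\|\nabla_y\Theta_n\|^2\le\frac{64\pi^2}{\delta n^2}\sum_{k=1}^nq_k(y).
$$
Since $\E[1_{\Omega_0}q_k(X)]\le4$, this proves \eqref{claim}.

(iv) Finally, set
$$
g_n(y)=x(y)-\chi(y)\,\Theta_n(x(y),y).
$$
Then $L_1g_n$ grows at most quadratically. As $\sigma$ is bounded, $L_1g_n\in L^2(\Pi_0^T)$. By \eqref{claim}, $g_n(X)\to M(t_0)$ in $L^2$. The map $y\mapsto x(y)$ is $1$-Lipschitz. Hence $|\nabla g_n|\le1$ outside $\operatorname{supp}\chi$, while on $\operatorname{supp}\chi$
$$
|\nabla g_n|\le|1-\chi\,\partial_x\Theta_n|+\|\nabla_y\Theta_n\|+\operatorname{Lip}(\chi)|\Theta_n| .
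$$
By \eqref{claim}, $\limsup_n\E|\nabla g_n|(X)^2\le\E(1-\chi(X))^2$. The choice of $j$ finishes the proof.
\end{proof}

\paragraph{Remark 3.1.} The proof shows that even the Poincar\'e inequality of Lemma \ref{LP} fails in both examples. Restriction of paths to a shorter interval is $1$-Lipschitz and so preserves \eqref{T2}. Therefore \eqref{T2} also fails for the law of any weak solution on $[0,T]$ with $T>\tau$.

\end{document}
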